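\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{\bf A Short Convergence Proof for Optimal Kernel Learning in Gaussian Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process (GP) surrogate with many inputs can be built by mixing kernels that each involve only a few of them.
Kang and Xu learn the mixture with a Fedorov--Wynn algorithm.
Their main theorem says that, with exactly optimized weights, the loss tends to its global minimum for every compact set of basic kernels.
We prove this theorem from one inequality: the optimality gap is at most a constant times the distance from the new kernel to any kernel selected before it.
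A compact set cannot hold infinitely many uniformly separated points, so the gap tends to zero.
The proof needs neither the curvature bound and step length of the Frank--Wolfe analysis nor the limit points used for exchange methods.
We also shorten the analysis of the multiplicative weight procedure, and show that the weights converge even when the minimizer is not unique.
\end{abstract}

\noindent{\it Keywords:} Optimal Design, Kernel Function, Fedorov--Wynn Algorithm, Multiplicative Algorithm.

\section{Introduction}\label{sec:intro}

The accuracy of Gaussian process (GP) regression depends on the covariance kernel, which is hard to estimate when there are many input variables.
One remedy is to search among convex combinations of simple kernels \citep{micchelli2005,argyriou2005}.
\citet{kang2025} treat this search as an optimal design problem.
Their algorithm repeatedly adds the basic kernel with the most negative directional derivative and then re-optimizes all the weights.
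Its central guarantee, their Theorem~2, is that the loss converges to the global minimum.
This paper gives a simpler proof of that theorem.

\subsection{Related Literature}\label{subsec:literature}

In optimization, the algorithm is called the fully corrective Frank--Wolfe method \citep{frank1956,holloway1974}.
The convergence proofs known to us for methods of this kind form two groups.

Proofs in the first group measure \emph{descent}.
They bound the curvature of the loss uniformly, compare the next iterate with a trial step of suitable length, and solve the resulting recursion.
This approach is classical in optimal design \citep{wynn1970,fedorov1972}, and concise modern versions are given by \citet{jaggi2013} and \citet{braun2022}.
Kang and Xu follow it, after a convexity lemma, a derivative formula and a lemma on the optimality gap.

Proofs in the second group study \emph{limit points}.
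They come from cutting-plane and exchange methods \citep{kelley1960,hettich1993}, which reach kernel learning through a semi-infinite dual problem \citep{sonnenburg2005}.
One extracts convergent subsequences of the iterates and of the selected points, and passes to the limit in the optimality conditions.
\citet{schmid2024} do this for optimal design, and \citet{adam2021} for continuous games.

The closest precedent for our argument is that of \citet{kelley1960}.
The idea that a persistent violation would produce infinitely many separated points in a compact set is his; in his setting the separated points are the iterates.
Distances from a new dictionary element to the span of the earlier ones also drive the analysis of the orthogonal greedy algorithm by \citet{siegel2022}.

\subsection{Our Contribution}

We apply the separation idea to the selected kernels themselves.
Let $\xi^r$ be a non-optimal iterate, $K_{r+1}$ the kernel added next, and $K_j$ any earlier kernel.
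With $Q_\eta$ the loss and $\phi$ its directional derivative, the proof consists of the chain
\[
Q_\eta(\xi^r)-Q_\eta(\xi^*)\;\le\;\phi(K_j,\xi^r)-\phi(K_{r+1},\xi^r)\;\le\;\frac{\|\bm y\|^2}{\eta}\,\|\bm K_{r+1}-\bm K_j\|
\]
and the compactness of the set of basic kernels.
Both derivatives are taken at the same design.
We therefore never estimate how the loss or its derivative changes from one design to another, which is the main task in both groups of earlier proofs.
The only preparation is the expansion of one square.

Kang and Xu justify exact weights by a second result, their Theorem~4 on a multiplicative procedure.
The same expansion leads to a shorter proof of that result, with a stronger conclusion.
No lemma of their paper is used here.

Section~\ref{sec:review} fixes the notation.
Section~\ref{sec:opt} states the results and compares the proofs, and Section~\ref{sec:end} concludes.
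The complete proof of the main theorem is in Sections~\ref{Ssub:lemma} and~\ref{Ssub:main} of the Supplement, and Section~\ref{Ssec:weights} treats the weights.

\section{Review of the Optimal Kernel Problem}\label{sec:review}

Let $\bm y\in\mathbb R^n$ be the responses at inputs $\bm x_1,\dots,\bm x_n$, and fix the nugget $\eta>0$.
Let $\mathcal G$ be a nonempty compact set of basic kernels.
Each $G\in\mathcal G$ has a kernel matrix $\bm K_G=[G(\bm x_i,\bm x_j)]_{i,j}$, which depends continuously on $G$.
Kang and Xu take these matrices to be positive definite; outside Section~\ref{Ssec:weights}, semidefiniteness suffices.
Vectors carry the Euclidean norm and matrices the spectral norm.

A \emph{design} $\xi$ is a probability measure on $\mathcal G$, and $\Xi$ is a class of designs containing all discrete ones.
We identify a kernel $G$ with the unit mass at $G$.
Put
\[
\bm K_\xi=\int\bm K_G\,\xi(\dd G),\qquad \bm A_\xi=\bm K_\xi+\eta\bm I_n,\qquad \bm c_\xi=\bm A_\xi^{-1}\bm y .
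\]
Thus $\bm c_\xi$ is the coefficient vector of the GP predictor, and $\|\bm c_\xi\|\le\|\bm y\|/\eta$.
Since $\bm y-\bm K_\xi\bm c_\xi=\eta\bm c_\xi$, the regularized squared-error loss is
\[
Q_\eta(\xi)=\|\bm y-\bm K_\xi\bm c_\xi\|^2+\eta\,\bm c_\xi^\top\bm K_\xi\bm c_\xi
=\eta\,\bm c_\xi^\top\bm A_\xi\bm c_\xi=\eta\,\bm y^\top\bm A_\xi^{-1}\bm y .
\]
We assume $\bm y\ne\bm 0$, since otherwise every design is optimal.

The designs in $\Xi$ and the kernels in $\mathcal K=\overline{\operatorname{conv}(\mathcal G)}$ give the same set of matrices, namely the compact set $\operatorname{conv}\{\bm K_G:G\in\mathcal G\}$.
Hence a minimizer $\xi^*\in\Xi$ exists, and it solves the optimal kernel problem over $\mathcal K$.

\section{Convergence of Optimal Kernel Learning}\label{sec:opt}

\subsection{Directional Derivative and Equivalence Theorem}

\begin{definition}[Directional Derivative]
For designs $\xi$ and $\xi'$, set
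\[
\phi(\xi',\xi)=\lim_{t\to0^+}\frac{Q_\eta((1-t)\xi+t\xi')-Q_\eta(\xi)}{t}.
\]
\end{definition}

The following standard expansion of a matrix inverse gives the derivative and the tangent inequality together.

\begin{lemma}\label{lem:square}
For designs $\xi$ and $\xi'$, write $\bm c=\bm c_\xi$ and $\bm H=\bm K_{\xi'}-\bm K_\xi$. Then
\begin{equation}\label{eq:square}
Q_\eta(\xi')-Q_\eta(\xi)=-\eta\,\bm c^\top\bm H\bm c+\eta\,(\bm H\bm c)^\top\bm A_{\xi'}^{-1}(\bm H\bm c),
\end{equation}
and consequently
\begin{equation}\label{eq:tangent}
\phi(\xi',\xi)=-\eta\,\bm c^\top\bm H\bm c=\int\phi(G,\xi)\,\xi'(\dd G)\le Q_\eta(\xi')-Q_\eta(\xi).
\end{equation}
\end{lemma}

The lemma also yields Theorem~1 of Kang and Xu, an equivalence theorem in the sense of \citet{kiefer1974}.
We record it, although the convergence proof does not use it.

\begin{theorem}[General Equivalence Theorem]\label{thm:GE}
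For $\xi\in\Xi$, each of these statements implies the others:
\begin{enumerate}
\item[(1)] $\xi$ minimizes $Q_\eta$ over $\Xi$;
\item[(2)] $\phi(\cdot,\xi)$ is nonnegative on $\Xi$;
\item[(3)] $\phi(\cdot,\xi)$ is nonnegative on $\mathcal G$ and vanishes on the support of $\xi$.
\end{enumerate}
\end{theorem}

\subsection{The Forward Stepwise Algorithm}

With exact weights, and with no deletion, tolerance or iteration limit, Algorithm~1 of Kang and Xu reads as follows.
We write $\bm K_j$ for the matrix of the kernel $K_j$.

\medskip
\noindent{\bf Algorithm 1.} Choose any $K_0\in\mathcal G$ and put $\mathcal S^0=\{K_0\}$. For $r=0,1,\dots$:
\begin{enumerate}
\item Let $\xi^r$ be any minimizer of $Q_\eta$ among the designs on $\mathcal S^r$.
\item If $\phi(\cdot,\xi^r)$ takes a negative value on $\mathcal G\setminus\mathcal S^r$, let $K_{r+1}$ minimize it there and put $\mathcal S^{r+1}=\mathcal S^r\cup\{K_{r+1}\}$.
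Otherwise keep $\mathcal S^r$ and $\xi^r$ from then on.
\end{enumerate}

\begin{theorem}[Convergence of Algorithm 1; Kang and Xu, Theorem 2]\label{thm:main}
For every compact $\mathcal G$ and every $\eta>0$, the designs produced by Algorithm~1 satisfy
\[
\lim_{r\to\infty}Q_\eta(\xi^r)=Q_\eta(\xi^*).
\]
\end{theorem}

Simplicity is not a formal notion, so Table~\ref{tab:compare} lists what each type of proof needs beyond the tangent inequality \eqref{eq:tangent} and the two rules of the algorithm.
Separating the iterates, as Kelley does, would still require uniform continuity of $\phi(G,\xi)$ in $\xi$.
Separating the kernels avoids this, because $\phi(G,\xi)$ is affine in $\bm K_G$.

\begin{table}[ht]
\centering
\caption{Further steps in the proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Step & Descent & Limit point & This paper\\
\midrule
Uniform curvature bound & yes & no & no\\
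Trial step and recursion for the loss & yes & no & no\\
Subsequences of designs and of kernels & no & yes & no\\
Passage to the limit in $\phi(G,\xi)$ & no & yes & no\\
Finiteness of separated sets in a compact set & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Iteration Complexity}

The proof is quantitative.
The number of iterations with $Q_\eta(\xi^r)-Q_\eta(\xi^*)>\varepsilon$ is at most the largest number of matrices $\bm K_G$ whose mutual distances exceed $\eta\varepsilon/\|\bm y\|^2$.
For a rich set $\mathcal G$, this can be much worse than the $O(1/\varepsilon)$ bound of the descent analysis.
For isotropic Gaussian kernels with a continuous scale parameter, however, the argument gives $O(1/\sqrt\varepsilon)$.
The extra ingredient is a quadratic estimate at a maximizer, as used for exchange methods by \citet{flinth2021}.

\begin{corollary}\label{cor:gauss}
Let $\mathcal G$ consist of the kernels $\exp\{-\theta\sum_{i\in J}(x_i-x_i')^2\}$, where $J$ runs over $P$ sets of input variables and $\log\theta$ over a closed interval of length $\ell$.
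For every $\varepsilon>0$, the number of iterations with $Q_\eta(\xi^r)-Q_\eta(\xi^*)>\varepsilon$ is at most
\[
P\left(3+\ell\,\|\bm y\|\sqrt{\frac{n}{2\eta\varepsilon}}\right).
\]
\end{corollary}

\section{Conclusion}\label{sec:end}

Forward stepwise kernel learning converges because a large optimality gap forces the choice of a kernel far from all earlier ones, and a compact set allows only finitely many such choices.
The argument relies on keeping every selected kernel available, as Theorem~\ref{thm:main} assumes.
It says nothing about variants that delete kernels during the search.

\medskip
\noindent{\bf\large Declaration of Generative AI Use}

The text and proofs of this paper were produced by an AI model.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs and Derivations}\label{Ssec:proofs}

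\subsection{Proof of Lemma \ref{lem:square}}\label{Ssub:lemma}

\begin{proof}
Substituting $\bm y=\bm A_{\xi'}\bm c-\bm H\bm c$ gives
\[
\bm y^\top\bm A_{\xi'}^{-1}\bm y=\bm c^\top(\bm A_\xi+\bm H)\bm c-2\,\bm c^\top\bm H\bm c+(\bm H\bm c)^\top\bm A_{\xi'}^{-1}(\bm H\bm c),
\]
which is \eqref{eq:square} after multiplication by $\eta$.
Replacing $\xi'$ by $(1-t)\xi+t\xi'$ replaces $\bm H$ by $t\bm H$ and makes the last term $O(t^2)$.
Hence $\phi(\xi',\xi)=-\eta\,\bm c^\top\bm H\bm c$, and the integral form follows from the definition of $\bm K_{\xi'}$.
The inequality holds because the last term of \eqref{eq:square} is nonnegative.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{Ssub:main}

\begin{proof}
Put $g_r=Q_\eta(\xi^r)-Q_\eta(\xi^*)\ge0$, and consider any $r$ with $g_r>0$.
The weights are optimal on $\mathcal S^r$, so $\phi(K_j,\xi^r)\ge0$ for all $K_j\in\mathcal S^r$.
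By \eqref{eq:tangent}, the $\xi^*$-average of $\phi(\cdot,\xi^r)$ is at most $-g_r$, and hence so is its minimum over $\mathcal G$.
That minimum is therefore attained outside $\mathcal S^r$, and the algorithm adds a kernel with $\phi(K_{r+1},\xi^r)\le-g_r$.
Subtracting, we get for every $j\le r$
\begin{equation}\label{eq:key}
g_r\le\phi(K_j,\xi^r)-\phi(K_{r+1},\xi^r)
=\eta\,\bm c_{\xi^r}^\top(\bm K_{r+1}-\bm K_j)\,\bm c_{\xi^r}
\le\frac{\|\bm y\|^2}{\eta}\|\bm K_{r+1}-\bm K_j\|.
\end{equation}
So for any $\varepsilon>0$, the matrices $\bm K_{r+1}$ with $g_r>\varepsilon$ lie at mutual distances greater than $\eta\varepsilon/\|\bm y\|^2$.
They belong to a compact set, so there are only finitely many such $r$.
Thus $g_r\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:GE}}

\begin{proof}
Statement (1) implies (2) by the definition of $\phi$.
Under (2), the continuous function $\phi(\cdot,\xi)$ is nonnegative on $\mathcal G$ and has $\xi$-average $\phi(\xi,\xi)=0$, which gives (3).
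Under (3), the integral in \eqref{eq:tangent} is nonnegative for every $\xi'$, which gives (1).
\end{proof}

\subsection{Proof of Corollary \ref{cor:gauss}}

\begin{proof}
Fix $J$, put $s=\log\theta$, and let $\bm K(s)$ be the corresponding kernel matrix.
Each entry has the form $e^{-w}$, with $w\ge0$ proportional to $e^s$, so its second derivative in $s$ is $(w^2-w)e^{-w}\in[-1,1]$.
Hence $f_r(s)=\eta\,\bm c_{\xi^r}^\top\bm K(s)\bm c_{\xi^r}$ satisfies $|f_r''|\le B:=n\|\bm y\|^2/\eta$.

Consider the kernels of this family that are added when $g_r>\varepsilon$.
At most two have $s$ at an endpoint of the interval.
For any other, the parameter $s_{r+1}$ is an interior maximizer of $f_r$, so $f_r'(s_{r+1})=0$.
By \eqref{eq:key}, each earlier parameter $s_j$ of the family satisfies
\[
\varepsilon<f_r(s_{r+1})-f_r(s_j)\le\tfrac12B(s_{r+1}-s_j)^2 .
\]
There are thus at most $1+\ell\sqrt{B/(2\varepsilon)}$ interior parameters.
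Summing over the $P$ families gives the bound.
\end{proof}

\section{Convergence of the Optimal Weight Procedure}\label{Ssec:weights}

Theorem~\ref{thm:main} assumes exact weights and does not depend on this section.
To compute the weights, Kang and Xu adapt the multiplicative algorithm of \citet{silvey1978}.
Fix positive definite kernel matrices $\bm K_1,\dots,\bm K_M$, and identify a design on them with its weight vector $\bm\lambda$ in the simplex $\Lambda_M$.
For $\delta\in(0,1]$, define
\[
d_i=\bm c_{\bm\lambda}^\top\bm K_i\bm c_{\bm\lambda},\qquad
m=\Big(\sum_i\lambda_id_i^\delta\Big)^{1/\delta},\qquad u_i=\frac{d_i}{m}.
\]
These are positive continuous functions of $\bm\lambda\in\Lambda_M$, so they are bounded above and bounded away from zero.
The update is
\[
\lambda_i^{(k+1)}=\lambda_i^{(k)}\,u_i(\bm\lambda^{(k)})^\delta,\qquad i=1,\dots,M.
\]

\begin{theorem}[Convergence of the Weights]\label{thm:weights}
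Suppose that all entries of $\bm\lambda^{(0)}\in\Lambda_M$ are positive. Then:
\begin{enumerate}
\item[(1)] $Q_\eta(\bm\lambda^{(k+1)})<Q_\eta(\bm\lambda^{(k)})$ unless $\bm\lambda^{(k+1)}=\bm\lambda^{(k)}$;
\item[(2)] the sequence $\bm\lambda^{(k)}$ converges to a minimizer of $Q_\eta$ over $\Lambda_M$.
\end{enumerate}
\end{theorem}

This contains all three parts of Theorem~4 of Kang and Xu, who obtain convergence of the weights when the minimizer is unique.
Monotonicity for a broad class of design criteria is due to \citet{yu2010}, and \citet{zhao2025} derives it from a matrix Cauchy--Schwarz inequality.
Step~1 below is a quantitative estimate in the same spirit.
Step~2 uses a power of the exponential of the negative relative entropy from an accumulation point.
This device is borrowed from the study of selection dynamics \citep{losert1983} and of alternating minimization \citep{csiszar1984}.
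It replaces Kang and Xu's analysis of the faces of the simplex.

\begin{proof}
Jensen's inequality gives $m\le\sum_i\lambda_id_i$.
Hence \eqref{eq:tangent} implies
\begin{equation}\label{eq:lower}
Q_\eta(\bm\nu)-Q_\eta(\bm\lambda)\ge\eta\,m(\bm\lambda)\sum_i\nu_i\big(1-u_i(\bm\lambda)\big)
\qquad\text{for all }\bm\lambda,\bm\nu\in\Lambda_M.
\end{equation}
In Steps 1 and 2, write $\bm\lambda=\bm\lambda^{(k)}$ and $\bm\mu=\bm\lambda^{(k+1)}$, and evaluate $\bm c,d_i,m,u_i$ at $\bm\lambda$.
Both $\bm\lambda$ and $\bm\mu$ have positive entries.

\medskip
\noindent\emph{Step 1: Descent.}
Put $h_i=\mu_i-\lambda_i=\lambda_i(u_i^\delta-1)$ and $\bm H=\sum_ih_i\bm K_i$.
Since $\sum_ih_i=0$,
\[
D:=\bm c^\top\bm H\bm c=\sum_ih_id_i=m\sum_i\lambda_i(u_i^\delta-1)(u_i-1)\ge0,
\]
with equality only if $\bm\mu=\bm\lambda$.
Moreover, $h_i/\mu_i=1-u_i^{-\delta}$ and $h_i$ has the sign of $u_i-1$, so
\[
\sum_i\frac{h_i^2d_i}{\mu_i}=D-m\sum_ih_i(u_i^{1-\delta}-1)\le D.
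\]
Let $L=\max_i\|\bm K_i\|$ and $\rho=L/(L+\eta)<1$, so that $\bm K_{\bm\mu}\preceq\rho\bm A_{\bm\mu}$.
Put $\bm v=\bm A_{\bm\mu}^{-1}\bm H\bm c$ and $R=\bm v^\top\bm A_{\bm\mu}\bm v=\sum_ih_i\,\bm v^\top\bm K_i\bm c$.
By the Cauchy--Schwarz inequality,
\[
R^2\le\Big(\sum_i\mu_i\,\bm v^\top\bm K_i\bm v\Big)\Big(\sum_i\frac{h_i^2d_i}{\mu_i}\Big)\le\rho RD .
\]
Thus $R\le\rho D$, and \eqref{eq:square} gives
\begin{equation}\label{eq:descent}
Q_\eta(\bm\lambda)-Q_\eta(\bm\mu)=\eta(D-R)\ge\eta(1-\rho)D .
\end{equation}
This proves (1), and shows that $Q_\eta(\bm\lambda^{(k)})$ converges.

\medskip
\noindent\emph{Step 2: The weights converge.}
Let $\bm\nu$ be an accumulation point of the iterates.
By Step~1, $Q_\eta(\bm\nu)\le Q_\eta(\bm\lambda)$, so \eqref{eq:lower} gives $\sum_i\nu_i(u_i-1)\ge0$.
Define
\[
N=\max_{i:\,\nu_i>0}\frac1{\nu_i},\qquad V(\bm\lambda)=\prod_{i:\,\nu_i>0}\lambda_i^{N\nu_i}.
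\]
Every exponent is at least one, so $\nu_iV(\bm\lambda)\le\lambda_i$ for all $i$.
Using $e^t-1\ge t$ and $\log u\ge1-1/u=(u-1)-(u-1)^2/u$, we obtain
\[
V(\bm\mu)-V(\bm\lambda)\ge N\delta\,V(\bm\lambda)\sum_i\nu_i\log u_i\ge-N\delta\sum_i\lambda_i\frac{(u_i-1)^2}{u_i}.
\]
The ratio $(u-1)/\{u(u^\delta-1)\}$ extends continuously to $u=1$, so it is bounded on compact subsets of $(0,\infty)$.
The last sum is therefore at most a constant times $D$, uniformly in $k$.
By \eqref{eq:descent}, there is a constant $C$ for which the bounded sequence $V(\bm\lambda^{(k)})-C\,Q_\eta(\bm\lambda^{(k)})$ is nondecreasing.
Hence $V(\bm\lambda^{(k)})$ converges, and $V$ equals $V(\bm\nu)$ at every accumulation point.
By the weighted arithmetic--geometric mean inequality, $\bm\nu$ is the only maximizer of $V$ on $\Lambda_M$.
So $\bm\nu$ is the only accumulation point, and $\bm\lambda^{(k)}\to\bm\nu$.

\medskip
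\noindent\emph{Step 3: The limit is optimal.}
We have $\lambda_i^{(k+1)}/\lambda_i^{(k)}\to u_i(\bm\nu)^\delta$ and $0<\lambda_i^{(k)}\le1$, which forces $u_i(\bm\nu)\le1$ for every $i$.
Inequality \eqref{eq:lower}, with the roles of its two arguments exchanged, now shows that no point of $\Lambda_M$ has a smaller loss than $\bm\nu$.
\end{proof}

\end{document}
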